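# On the Constant-Coefficient Elliptic Systems for Which the Parallel Schwarz Method Always Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence and scalability theory of the one-level parallel Schwarz method on general decompositions rests on the maximum principle. We determine how far such a theory can reach. Consider the Dirichlet problem for a strongly elliptic second-order system with real constant coefficients and no lower-order terms, in dimension $d\ge2$. We prove that the method converges for every decomposition and every partition of unity if and only if the system is triangular after a linear change of unknowns and equations. For symmetric systems, this is equivalent to a maximum principle whose constant is independent of the domain. For every non-triangular system, any decomposition with a triple overlap can be altered, together with its weights, inside an arbitrarily small ball so that a prescribed nonzero real number becomes an eigenvalue of the iteration operator. The construction extends to bounded measurable coefficients with an irreducible coupled symbol, and it covers coercive isotropic elasticity whenever $\lambda+\mu\ne0$. Finally, for plane elasticity with Poisson ratio at least $0.4$, the method diverges on large lattices of equal, strongly overlapping discs with standard weights.

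## 1 Introduction and main results

The parallel Schwarz method (PSM) solves a boundary value problem simultaneously on overlapping subdomains and glues the local solutions with a partition of unity. Its discrete form is the restricted additive Schwarz method (RAS) [3, 8]. For the Laplace equation it is weakly scalable on chains of fixed-sized subdomains: the number of iterations does not grow with the number $N$ of subdomains [4]. Ciaramella, Hassan and Stamm [5] quantified the loss of this property in one dimension. Using the maximum principle, they followed a contraction in the maximum norm as it moves inwards from the boundary. They proposed this technique as a framework for decompositions in which three or more subdomains overlap, and developed it for the Laplace equation in [6]. However, many problems to which RAS is applied, such as linear elasticity, have no maximum principle. This raises a basic question: *for which elliptic equations can a convergence theory for general decompositions exist at all?*

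The available results are of two kinds. Lions' projection argument [13] covers all symmetric coercive systems. It applies to the PSM when the latter splits into alternating iterations, as it does for two subdomains or for a chain without triple overlaps. For general decompositions, the proofs of Lions [14], Frommer and Szyld [9], Ciaramella, Hassan and Stamm [6] and Qin [16] all use order properties. Energy estimates such as those in [17] concern the multiplicative and the unrestricted additive methods. A convergence theory for RAS is described as a long-standing open problem in [10], and RAS need not contract in the energy norm [12]. On the analytic side, Kresin and Maz'ya [11, 15] characterised the systems that obey a sharp maximum modulus principle or have invariant convex bodies. The failure of such a principle does not by itself imply divergence, as elasticity on two subdomains shows.

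In this article we answer the question for systems with constant coefficients. We are not aware of an earlier characterisation of this kind. The main ingredients are

- a cell problem, which shows that scalar weights on a finely corrugated interface act like a matrix weight,
- a composition law for these matrices, which forces them to fill a whole algebra when the system is irreducible and coupled,
- and a feedback loop between two subdomains, in which these matrices produce a prescribed eigenvalue.

The cell problem is the one used to derive wall laws for rough boundaries [1]. The mean effect that we extract from it is analogous to that of Taylor's swimming sheet [20].

We now describe the setting. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. For $u:\Omega\to\mathbb R^k$ let
$$
Lu=-\partial_\alpha(A^{\alpha\beta}\partial_\beta u),\qquad a(u,v)=\int A^{\alpha\beta}\partial_\beta u\cdot\partial_\alpha v,
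$$
where the $A^{\alpha\beta}$ are bounded measurable real $k\times k$ matrices and repeated indices are summed. We always assume that $a(v,v)\ge c\|\nabla v\|_{L^2}^2$ on $H^1_0(\Omega)$ for some $c>0$. The *symbol* of $L$ is $A(\xi)=A^{\alpha\beta}\xi_\alpha\xi_\beta$. For constant coefficients our assumption is strong ellipticity, $v\cdot A(\xi)v\ge c|\xi|^2|v|^2$.

A symbol is *triangular* if there are invertible real matrices $P,Q$ such that $PA(\xi)Q$ is upper triangular for all $\xi$. It is *irreducible* if there are no subspaces $V,V'\subset\mathbb R^k$ with $0<\dim V=\dim V'<k$ and $A(\xi)V\subset V'$ for all $\xi$.

A *decomposition* consists of connected open sets $\Omega_1,\dots,\Omega_N\subset\Omega$ and smooth weights $\chi_j\ge0$ on $\mathbb R^d$ such that $\sum_j\chi_j=1$ on $\Omega$ and
$$
\operatorname{dist}(\Omega\cap\operatorname{supp}\chi_j,\ \Omega\setminus\Omega_j)\ge\delta\qquad(j=1,\dots,N)
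$$
for some overlap $\delta>0$. For a bounded open set $D$ and $f\in H^1$, define $P_Df\in H_0^1(D)$ by $a(P_Df,v)=a(f,v)$ for all $v\in H^1_0(D)$, and put $H_Df=f-P_Df$. Thus $H_Df$ solves $Lu=0$ in $D$ and equals $f$ elsewhere. The errors of the PSM satisfy
$$
e^{n+1}=Te^n,\qquad T=\sum_{j=1}^N\chi_jH_{\Omega_j}:H^1_0(\Omega)\to H^1_0(\Omega).
$$
Expanding $a(\zeta u,\zeta u)$ for a smooth cutoff $\zeta$ gives Caccioppoli's inequality
$$
\|\nabla(\zeta u)\|_{L^2}^2\le C|a(u,\zeta^2u)|+C\|\,|\nabla\zeta|\,u\|_{L^2}^2. \tag{1}
$$
By (1) and Rellich's theorem, $T$ is compact. Hence the PSM converges for every initial guess if and only if the spectral radius $\rho(T)$ is less than one.

**Theorem 1.** *Let $L$ have constant coefficients.*

(a) *If the symbol is triangular and $\Omega$ lies in a slab of width $w$, then every decomposition satisfies $\rho(T)\le1-c\,\delta^2/(w+\delta)^2$, where $c>0$ depends only on $L$.*

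(b) *If the symbol is not triangular, take any decomposition, any ball $\mathcal B\subset\Omega_1\cap\Omega_2\cap\Omega_3$ and any real $z\neq0$. By removing compact subsets of $\mathcal B$ from $\Omega_1$ and $\Omega_2$, and changing the weights inside $\mathcal B$, one can obtain a decomposition for which $z$ is an eigenvalue of $T$.*

(c) *Suppose that $A(\xi)$ is symmetric for all $\xi$. Then the symbol is triangular if and only if the system decouples into $k$ scalar equations. This holds if and only if there is a constant $C$ such that $\max_{\overline D}|u|\le C\max_{\partial D}|u|$ for every smooth bounded domain $D\subset\mathbb R^d$ and every solution $u\in C^\infty(\overline D)$ of $Lu=0$.*

*In particular, the PSM converges on every decomposition of $\Omega$ if and only if the symbol is triangular.*

Part (a) follows from a classical barrier argument in the spirit of [14]. It gives scalability on domains of bounded width, and a gap of order at least $(\delta/w)^2$ in general. The converse is the new result. It shows that, for symmetric systems, the maximum principle is necessary for any theory that covers all decompositions.

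Two choices of $z$ are of particular interest. For $z>1$, the damped iteration $(1-\omega)I+\omega T$ diverges for every $\omega>0$. For $z=1$, the method has spurious fixed points, and the preconditioned operator $I-T$ passed to a Krylov solver is singular. For symmetric systems, three subdomains is the smallest number for which this can happen, by [13].

The obstruction is local and does not require constant coefficients.

**Theorem 2.** *Let $L$ have bounded measurable coefficients, and fix a decomposition. Let $x_0\in\Omega$ be a Lebesgue point of the coefficients that lies on no $\partial\Omega_j$. Assume that $k\ge2$ and that the symbol at $x_0$ is irreducible. Let $\mathcal B\subset\Omega$ be a ball centred at $x_0$, and let $z\ne0$ be real. Then $z$ can be made an eigenvalue of $T$ by changing the weights inside $\mathcal B$ and performing either of the following operations:*

(a) *adding two subdomains contained in $\mathcal B$, each a polyhedron homeomorphic to a ball;*

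(b) *removing compact subsets of $\mathcal B$ from $\Omega_1$ and $\Omega_2$, provided that $x_0\in\Omega_1\cap\Omega_2\cap\Omega_3$.*

*If the symbol at $x_0$ is only assumed not to be triangular, the same operations produce an eigenvalue arbitrarily close to $z$.*

Convergence on all decompositions therefore forces the symbol to be triangular almost everywhere. Isotropic elasticity has the symbol $\mu|\xi|^2I+(\lambda+\mu)\xi\xi^\top$. If $\lambda+\mu\neq0$, these matrices span all symmetric matrices, so the symbol is irreducible. Thus Theorems 1 (b) and 2 apply however weak the coupling $\lambda+\mu$ is. For polyhedral decompositions, the divergence carries over to RAS on fine finite element meshes (Corollary 9).

The decompositions constructed in these theorems have fine-scale structure, and their weights are adapted to it. The theorems do not say that a given regular decomposition diverges. Our last result shows that this also occurs, in the weak scaling limit. Fix an even function $0\le\chi\in C_c^\infty(\mathbb R^2)$ with $\sum_{m\in\mathbb Z^2}\chi(\cdot-m)=1$. For small $h>0$, decompose the square $\Omega=(0,nh)^2$ using the unit discs and weights
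$$
\Omega_m=\Omega\cap\{|x-hm|<1\},\qquad \chi_m(x)=\chi(x/h-m), \tag{2}
$$
keeping those $m\in\mathbb Z^2$ for which $\operatorname{supp}\chi_m$ meets $\Omega$.

**Theorem 3.** *Let $L$ be the plane Lamé operator with constants $\lambda\ge4\mu>0$, that is, with Poisson ratio in $[0.4,0.5)$. There is $h_0>0$ such that, for each fixed $h<h_0$, the decomposition (2) satisfies $\liminf_{n\to\infty}\rho(T)\ge1.03$.*

We prove Theorem 1 (a) in Section 2 and Theorem 2 in Sections 3 and 4. The rest of Theorem 1 is deduced in Section 5, and Theorem 3 is proved in Section 6.

## 2 Proof of Theorem 1 (a)

We begin by reducing a constant-coefficient system to its irreducible parts.

**Lemma 1.** *There is an invertible $Q$ such that $Q^\top A(\xi)Q$ is block upper triangular, with irreducible, strongly elliptic diagonal blocks. All blocks can be taken of size one if and only if the symbol is triangular. For a symmetric symbol this form is block diagonal. The nonzero spectrum of $T$ is the union of the nonzero spectra obtained from the diagonal blocks.*

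*Proof.* Take a maximal chain $0=V_0\subset\dots\subset V_r=\mathbb R^k$ such that $A(\xi)V_i\subset V_i':=A(e_d)V_i$ for all $\xi$. A chain with $r=k$ exists exactly when the symbol is triangular. Ellipticity gives $V_{i-1}\cap(V_{i-1}')^\perp=0$. Hence $V_i\cap(V_{i-1}')^\perp$ is a complement of $V_{i-1}$ in $V_i$.

Let the columns of $Q$ be bases of these complements. Then $Q^\top A(\xi)Q$ is block upper triangular, and it is symmetric if $A(\xi)$ is. Its diagonal blocks are compressions of $A(\xi)$, so they are strongly elliptic. They are irreducible by maximality of the chain. In the new unknowns each $H_D$ is block triangular, and its diagonal blocks are the corresponding operators for the diagonal systems. The weights are scalar, so the same holds for $T$. ∎

*Proof of Theorem 1 (a).* By Lemma 1 we may assume that $k=1$. After a rigid motion, $\Omega\subset\{|x_1|\le w/2\}$. Let $Tu=zu$ with $z\neq0$ and $u\ne0$, both possibly complex.

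The function $v_j=|H_{\Omega_j}u|$, extended by zero, is a subsolution in the $\delta$-neighbourhood of $\Omega\cap\operatorname{supp}\chi_j$. At almost every $x\in\Omega\cap\operatorname{supp}\chi_j$, it is therefore at most its mean over an ellipsoid centred at $x$. This ellipsoid has a shape determined by $L$ and largest semi-axis $\delta$. In particular, $u$ is bounded.

Put $b(x)=(w/2+\delta)^2-x_1^2$, and normalise $u$ so that $\operatorname{ess\,sup}_\Omega|u|/b=1$. Since $b$ is a supersolution, the maximum principle gives $v_j\le b$ on the $\delta$-neighbourhood of $\Omega$. The mean of $b$ over the ellipsoid is at most $b(x)-c\delta^2$. Consequently,
$$
|z||u|\le\sum_j\chi_jv_j\le b-c\delta^2\le\Bigl(1-\frac{c\delta^2}{(w+\delta)^2}\Bigr)b\quad\text{in }\Omega. \qquad\blacksquare
$$

## 3 Proof of Theorem 2: realizable matrices

We first record a standard form of Mosco's theorem on varying domains. It holds for variable coefficients as well.

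**Lemma 2.** *Let $D_n$ and $D$ be open subsets of a fixed bounded set. Assume that every compact subset of $D$ lies in $D_n$ for large $n$. Assume also that every weak limit point of a bounded sequence $v_n\in H^1_0(D_n)$ belongs to $H^1_0(D)$. Then $\|H_{D_n}-H_D\|_{H^1\to L^2}\to0$.*

*Proof.* Let $f_n\rightharpoonup f$ in $H^1$. The sequence $P_{D_n}f_n$ is bounded. Each of its weak limit points lies in $H^1_0(D)$ and satisfies the equation defining $P_Df$. By Rellich's theorem, $P_{D_n}f_n-P_Df_n\to0$ in $L^2$. The claim follows because every bounded sequence in $H^1$ has a weakly convergent subsequence. ∎

We will use three further facts. The first follows from Lemma 2, and the other two are standard [2].

- **(F1)** For each $\varepsilon>0$ there is a compact $K\subset D$ such that $\|H_{D'}-H_D\|_{H^1\to L^2}\le\varepsilon$ for all open $D'$ with $K\subset D'\subset D$.
- **(F2)** If $v\in H_0^1(D)$ vanishes almost everywhere on a compact set $C$ that has positive density at each of its points, then $v\in H^1_0(D\setminus C)$.
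- **(F3)** If a bounded set $\Sigma$ lies in finitely many affine subspaces of dimension $d-2$, there are smooth functions $0\le\zeta\le1$ that vanish near $\Sigma$ and have $\|1-\zeta\|_{H^1}$ arbitrarily small.

In the rest of this section, $L$ has constant coefficients, normalised by $A^{\alpha\beta}=A^{\beta\alpha}$. We call $e_d$ the vertical direction.

Let $Q\subset\partial D$ be a closed convex polytope of dimension $d-1$, near which $D$ coincides with a half-space. Let $b$ be a vector pointing into this half-space, and let $h>0$ be continuous and piecewise affine on $Q$. We call
$$
C=\{x+sb:\ x\in Q,\ 0\le s\le h(x)\}
$$
a *notch* if $C\setminus Q\subset D$. Removing a notch is an elementary shelling, so it does not change the topological type of $D$.

In this section and the next, a *polyhedron* is an open cube from which finitely many notches have been removed in succession. Its boundary consists of finitely many relatively open convex *faces*, near each point of which it is a half-space, and of *edges*, which form a set as in (F3).

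**Definition.** A real $k\times k$ matrix $M$ is *realizable* if the following holds. Let $D$ be any polyhedron, $B$ any open cube, $E\subset B$ and $K\subset D$ any compact sets, and $\varepsilon>0$. Then there are a polyhedron $D'$, obtained from $D$ by removing notches contained in $B\setminus K$, and a smooth scalar function $0\le\psi\le1$, such that
$$
\|H_{D'}(\psi g)-H_D(Mg)\|_{L^2(\mathbb R^d\setminus B)}\le\varepsilon\|g\|_{C^2}\quad\text{for all }g\in C^2\text{ supported in }E. \tag{3}
$$
We denote the set of realizable matrices by $\mathcal M$ and its linear span by $\mathcal A$.

Below, $\approx$ means that the difference can be made as small as we wish in the sense of (3), uniformly in $g$.

**Lemma 3.** *Finitely many realizable matrices can be realized on a common polyhedron $D'$. Moreover, $sI\in\mathcal M$ for $0\le s\le1$, and*
$$
M,M_1,M_2\in\mathcal M\quad\Longrightarrow\quad MM_1+(I-M)M_2\in\mathcal M. \tag{4}
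$$
*In particular, $\mathcal M$ is convex and $\mathcal A$ is an algebra containing $I$.*

*Proof.* Realize the matrices one after another, each on the polyhedron produced by the previous step. Before each step, enlarge $K$ according to (F1), so that the step changes the solution operator arbitrarily little. This preserves the earlier estimates, whose functions $\psi$ are already fixed, and proves the first claim. For $sI$, take $D'=D$ and $\psi=s$.

For (4), first realize $M$ by $(D',\psi)$, with $K$ as in (F1). Then realize $M_1$ and $M_2$ by $\psi_1$ and $\psi_2$ on a common $D''\subset D'$. We obtain
$$
H_D\bigl(M_2g+M(M_1-M_2)g\bigr)\approx H_{D'}\bigl(M_1\psi g+M_2(1-\psi)g\bigr)\approx H_{D''}\bigl((\psi_1\psi+\psi_2(1-\psi))g\bigr).
$$
The last weight takes values in $[0,1]$. Convexity follows from the case $M=sI$, and closure under products from the case $M_2=0$. ∎

Next, we construct realizable matrices from a cell problem. Fix a horizontal unit vector $\xi$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\varphi$ be the periodic function with $\varphi(y)=1-2|y|/\pi$ on $[-\pi,\pi]$. For $0\le t\le\frac12$, put
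$$
G_t=\{(y_1,y_2)\in\mathbb T\times\mathbb R:\ y_2>1+t\varphi(y_1)\}.
$$
On $G_t$ consider the system with symbol $A(\eta_1\xi+\eta_2e_d)$.

By Hardy's inequality, compactly supported functions are dense among those with $\nabla U\in L^2(G_t)$ and zero trace. The Fourier transform therefore gives coercivity on this space. By the Lax–Milgram lemma, each $f\in H^1(\mathbb T;\mathbb C^k)$ has a unique extension $U$ that solves the system and has $\nabla U\in L^2(G_t)$. Moreover, $\|\nabla U\|_{L^2}\le C\|f\|_{H^1}$.

For $y_2\ge2$, the mean of $U$ over $y_1$ is affine in $y_2$ and has a square-integrable derivative. It is therefore a constant, which we call $\mathcal E_t(f)$. Poincaré's inequality gives
$$
|\mathcal E_t(f)|\le C\|f\|_{H^1(\mathbb T)},\qquad U-\mathcal E_t(f)\in H^1(G_t), \tag{5}
$$
with $C$ independent of $t$. We apply $\mathcal E_t$ to matrices column by column.

**Lemma 4.** *If $\psi\in C^\infty(\mathbb T;[0,1])$, then $M=\mathcal E_t(\psi I)$ is realizable.*

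*Proof.* Fix $D,B,E,K$, and subdivide the faces of $D$ so that those meeting $E$ lie in $B$. We proceed in two steps.

*Step 1: transfer of the data to horizontal faces.* We construct a polyhedron $D^\flat$, by removing notches in $B\setminus K$, and a smooth function $0\le\zeta\le1$ with two properties. First, $H_{D^\flat}(\zeta g)\approx H_Dg$. Second, $E\cap\operatorname{supp}\zeta\cap\partial D^\flat$ lies in horizontal faces.

By (F3), choose $\zeta_1$ vanishing near the edges of $D$ such that $H_D(\zeta_1g)\approx H_Dg$. For each non-horizontal face $F$ meeting $E$, choose a polytope $Q\subset F$ whose relative interior contains the compact set $F\cap E\cap\operatorname{supp}\zeta_1$. Choose also a *horizontal* vector $b$ pointing into $D$ across $F$.

For small $r$, the prisms $R=Q+[0,r]b$ are disjoint notches in $B\setminus K$. By (F1), the set $D_r=D\setminus\bigcup R$ satisfies $H_{D_r}(\zeta_1g)\approx H_D(\zeta_1g)$. The sets $F\cap E\cap\operatorname{supp}\zeta_1$ do not meet $\overline{D_r}$. Let $0\le\zeta_2\le1$ vanish near them and equal one near $\overline{D_r}$. Then $H_{D_r}(\zeta_2\zeta_1g)=H_{D_r}(\zeta_1g)$ outside $B$.

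Now take horizontal planes $\{x_d=s\}$ with spacing $\tau$, none of which contains a vertex of a prism. Instead of the whole prisms, remove from $D$ only the thin slabs $R\cap\{|x_d-s|\le\sigma\}$, for the planes that meet $R$. These slabs are notches because $b$ is horizontal. Call the result $D^\flat$.

Every $v\in H^1_0(D^\flat)$ vanishes on the slabs. On each compact $R'\subset\operatorname{int}R$ and for small $\tau$, Poincaré's inequality in $x_d$ therefore gives $\|v\|_{L^2(R')}\le C\tau\|\nabla v\|_{L^2}$. Weak limits as $\tau\to0$ thus vanish on the prisms. By (F2), Lemma 2 applies with limit $D_r$, whatever the values of $\sigma$. Hence we can fix $\tau$ such that $H_{D^\flat}(\zeta_2\zeta_1g)\approx H_{D_r}(\zeta_2\zeta_1g)$, uniformly in $\sigma$.

The new boundary consists of horizontal faces and of rims contained in $\partial R\cap\{|x_d-s|\le\sigma\}$. As $\sigma\to0$, the rims shrink to the sets $\partial R\cap\{x_d=s\}$, to which (F3) applies. Choose $\zeta_3$ vanishing near these sets, with $\|1-\zeta_3\|_{H^1}$ small. Then choose $\sigma$ so small that $\zeta_3$ vanishes near the rims. The function $\zeta=\zeta_1\zeta_2\zeta_3$ has both required properties.

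*Step 2: corrugation.* Cover $E\cap\operatorname{supp}\zeta\cap\partial D^\flat$ by disjoint thin open boxes in $B\setminus K$. Each box is the product of the interior of a polytope $Q$, lying in a horizontal face, with a short vertical interval. Data supported in $B$ and away from the boundary do not affect the solution outside $B$. After multiplying $\zeta$ by one more cutoff, we may therefore assume that $\tilde g=\zeta g$ is supported in a fixed compact subset of the boxes.

In each box we use a translation and, if necessary, the map $x\mapsto-x$, to arrange that $D^\flat=\{x_d>0\}$ there. Both maps preserve $L$. For small $\epsilon>0$, remove the vertical notch over $Q$ of height $\epsilon(1+t\varphi(\xi\cdot x/\epsilon))$. Call the resulting polyhedron $D_\epsilon$. With $U$ the cell solution for the data $\psi I$, put
$$
\psi_\epsilon(x)=\psi(\xi\cdot x/\epsilon),\qquad Z_\epsilon(x)=U(\xi\cdot x/\epsilon,\,x_d/\epsilon)-M
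$$
in each box. By (5), the $L^2$ norm of $Z_\epsilon$ over the part of the box in $D_\epsilon$ is $O(\epsilon^{1/2})$.

The function $Z_\epsilon\tilde g$ vanishes outside $B$ and has the same trace on $\partial D_\epsilon$ as $(\psi_\epsilon I-M)\tilde g$. Since $LZ_\epsilon=0$,
$$
L(Z_\epsilon\tilde g)=-2A^{\alpha\beta}\partial_\alpha(Z_\epsilon\partial_\beta\tilde g)+A^{\alpha\beta}Z_\epsilon\,\partial_\alpha\partial_\beta\tilde g .
$$
The right-hand side is $O(\epsilon^{1/2})\|g\|_{C^2}$ in $H^{-1}(D_\epsilon)$. By coercivity, $H_{D_\epsilon}((\psi_\epsilon I-M)\tilde g)-Z_\epsilon\tilde g$ is of the same order in $H^1_0(D_\epsilon)$. Together with (F1) and Step 1, this gives
$$
H_{D_\epsilon}(\psi_\epsilon\zeta g)\approx H_{D_\epsilon}(\zeta Mg)\approx H_{D^\flat}(\zeta Mg)\approx H_D(Mg).\qquad\blacksquare
$$

The next lemma shows that these matrices detect any coupling in the system.

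**Lemma 5.** *If the symbol is irreducible, the only subspaces of $\mathbb R^k$ invariant under $\mathcal A$ are $0$ and $\mathbb R^k$.*

*Proof.* Fix a horizontal unit vector $\xi$, and set $A_1=A(e_d)^{-1}A^{\alpha d}\xi_\alpha$ and $A_0=A(e_d)^{-1}A(\xi)$. The function $e^{i\xi\cdot x}v(x_d)$ solves the system exactly when
$$
v''+2iA_1v'-A_0v=0. \tag{6}
$$
By coercivity, each initial value $v(0)$ determines a unique solution of (6) in $H^1(0,\infty)$. By translation invariance, this solution is $v(s)=e^{s\Lambda}v(0)$ for a matrix $\Lambda$ whose spectrum lies in the open left half-plane. Thus
$$
\Lambda^2+2iA_1\Lambda-A_0=0. \tag{7}
$$

We first show that $\Lambda'=\operatorname{Re}\Lambda$ and $\Lambda''=\operatorname{Im}\Lambda$ belong to $\mathcal A$. For an integer $n\ge1$, the matrix function $e^{iny_1}e^{n(y_2-1)\Lambda}$ is a decaying cell solution. Hence
$$
\mathcal E_t\bigl(e^{iny_1}e^{nt\varphi\Lambda}\bigr)=0. \tag{8}
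$$
By (5) and (8), $\mathcal E_t(e^{iny_1}I)=O(t)$. Complex conjugation gives the same for $n\le-1$, and $\mathcal E_t(I)=I$. Trigonometric polynomials are dense in $H^1(\mathbb T)$. Therefore, as $t\to0$, $\mathcal E_t(f)$ tends to the mean of $f$ for every $f\in H^1(\mathbb T)$.

The mean of $\varphi e^{iy_1}$ is $4/\pi^2$. Expanding (8) with $n=1$ gives
$$
\mathcal E_t(e^{iy_1}I)=-t\,\mathcal E_t(\varphi e^{iy_1}I)\Lambda+O(t^2)=-\frac{4t}{\pi^2}\Lambda+o(t).
$$
Apply Lemma 4 to $\psi=(1+\cos y_1)/2$ and $\psi=(1+\sin y_1)/2$. It shows that the real and imaginary parts of the left-hand side lie in $\mathcal A$. Dividing by $t$ and letting $t\to0$, we obtain $\Lambda',\Lambda''\in\mathcal A$.

Next, $\Lambda'$ is invertible. Suppose that $\Lambda'v_0=0$ for a real vector $v_0$. Define $v(s)=e^{s\Lambda}v_0$ for $s\ge0$ and $v(s)=\overline{v(-s)}$ for $s<0$. Both one-sided derivatives at zero equal $i\Lambda''v_0$, so $v\in H^1(\mathbb R)$ solves (6) on the whole line. Its Fourier transform satisfies $A(\xi+\eta e_d)\hat v(\eta)=0$, and hence $v_0=0$.

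The imaginary part of (7) now gives $2A_1=-(\Lambda'\Lambda''+\Lambda''\Lambda')(\Lambda')^{-1}$. An $\mathcal A$-invariant subspace $V$ is thus invariant under $A_1$, and then under $A_0$ by the real part of (7). Since $\xi$ was arbitrary, $A(\eta)V\subset A(e_d)V$ for all $\eta\in\mathbb R^d$. Irreducibility completes the proof. ∎

We can now prove the main result of this section. For a scalar equation, the maximum principle confines $\mathcal M$ to $[0,1]$. For an irreducible coupled system, the constraint $0\le\psi\le1$ disappears entirely.

**Proposition 6.** *If the symbol is irreducible and $k\ge2$, then $\mathcal M=\mathcal A$. Moreover, $\mathcal Av=\mathbb R^k$ for every $v\neq0$.*

*Proof.* The second claim follows from Lemma 5, because $\mathcal Av$ is a nonzero invariant subspace.

The convex set $\mathcal M$ contains $0$ and spans $\mathcal A$, so it has interior points in $\mathcal A$. Suppose that $\mathcal M\neq\mathcal A$. Choose a boundary point $M_*$ nearest to some interior point. A ball contained in $\overline{\mathcal M}$ touches the boundary at $M_*$. Hence every linear functional that attains its maximum over $\overline{\mathcal M}$ at $M_*$ is a non-negative multiple of one such functional $\ell\neq0$.

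For $M,X\in\mathcal M$, property (4) gives $M_*+M(X-M_*)\in\overline{\mathcal M}$. Therefore $\ell(M(X-M_*))\le0$. So the functional $X\mapsto\ell(MX)$ also attains its maximum at $M_*$, and
$$
\ell(MX)=\alpha(M)\,\ell(X)\qquad(X\in\mathcal A)
$$
for some number $\alpha(M)$. By linearity, this extends to all $M\in\mathcal A$. The resulting map $\alpha:\mathcal A\to\mathbb R$ is an algebra homomorphism with $\alpha(I)=1$.

By Wedderburn's theorem, a finite-dimensional algebra that acts faithfully and irreducibly has no nonzero proper two-sided ideal. Thus $\ker\alpha=0$ and $\mathcal A=\mathbb RI$. For $k\ge2$ this contradicts Lemma 5. ∎

## 4 Proof of Theorem 2: the feedback loop

To obtain the eigenvalue $z$ exactly, we keep finitely many free parameters in the weights. Let $S_p$, $p\in(-1,1)^m$, be compact operators on a real Banach space that depend affinely on $p$. We call $z\ne0$ a *robust eigenvalue* of this family if the map $F(y,p)=zy-S_py$ has a zero with $y\ne0$ at which $DF$ is onto.

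**Lemma 7.** *A robust eigenvalue of $(S_p)$ is a robust eigenvalue of every affine family $(S'_p)$ of compact operators for which $\sup_p\|S_p'-S_p\|$ is small enough.*

*Proof.* At the given zero $(y,p)$, the derivative $DF$ is a surjective Fredholm operator. It therefore has a bounded right inverse $R$. The perturbed map $F'$ is locally $C^1$-close to $F$. Hence $q\mapsto q-F'((y,p)+Rq)$ is a contraction of a small ball into itself. Its fixed point gives a zero of $F'$ near $(y,p)$, and $DF'$ is still onto there. ∎

We now build a model of the loop. Let $C_1=(-4,2)\times(-3,3)^{d-1}$ and $C_2=-C_1$. Let $B_1$ be the open cube of side one centred at $2e_1$, and let $B_2=-B_1$. Thus $B_1$ straddles a face of $C_1$ and lies inside $C_2$, and symmetrically for $B_2$. Put $W=H^1_0(B_1\cup B_2)$.

**Lemma 8.** *Let $L$ have constant coefficients and an irreducible symbol, with $k\ge2$, and let $z\neq0$ be real. There are polyhedra $D_i$, obtained from $C_i$ by removing notches in $B_i$, and weights $\theta_i\in C_c^\infty(B_i;[0,1])$ depending affinely on $p\in(-1,1)^m$, such that $z$ is a robust eigenvalue of*
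$$
S_p=\theta_1H_{D_2}+\theta_2H_{D_1}:W\to W.
$$

*Proof.* Let $Y=C^2(\overline{B_1}\cup\overline{B_2};\mathbb R^k)$. Define $\mathcal G_0:W\to Y$ by $\mathcal G_0\gamma=H_{C_2}\gamma$ on $\overline{B_1}$ and $\mathcal G_0\gamma=H_{C_1}\gamma$ on $\overline{B_2}$. It is compact by interior regularity. Note that $H_{C_i}\gamma$ depends only on $\gamma|_{B_i}$. Let $B_i^+$ be the cube of side two concentric with $B_i$.

*Step 1: there is $\gamma\in C_c^\infty(B_1\cup B_2)$ such that $\mathcal G_0\gamma$ has no zeros.* We use the Runge argument of Lax and Malgrange. Suppose that $f\in L^2(B_2^+)$ is orthogonal to $H_{C_1}\gamma$ for all $\gamma\in C_c^\infty(B_1)$. Let $u\in H^1_0(C_1)$ solve $a(v,u)=\int f\cdot v$ for all $v\in H^1_0(C_1)$. Then
$$
a(\gamma,u)=a(P_{C_1}\gamma,u)=-\int f\cdot H_{C_1}\gamma=0\qquad(\gamma\in C_c^\infty(B_1)).
$$
So the zero extension of $u$ solves the adjoint system in $B_1$ and is analytic there. It therefore vanishes in $B_1$, and then in the connected set $C_1\setminus\overline{B_2^+}$. Testing with a function $v$ that is constant near $\overline{B_2^+}$ gives $\int f=0$.

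By the Hahn–Banach theorem, a nonzero constant vector is an $L^2(B_2^+)$-limit of functions $H_{C_1}\gamma$. By interior estimates, the convergence is uniform on $\overline{B_2}$. The argument for $\overline{B_1}$ is symmetric.

*Step 2: matrix weights.* Put $r_0=\mathcal G_0\gamma/z$. By Proposition 6, the map $\mathcal A\ni M\mapsto Mr_0(x)\in\mathbb R^k$ is onto for each $x$. Its Moore–Penrose inverse depends smoothly on $x$. Hence every function in $C_c^\infty(B_1\cup B_2;\mathbb R^k)$ can be written as $Mr_0$ with $M\in C_c^\infty(B_1\cup B_2;\mathcal A)$. Choose $M_0$ with $M_0r_0=\gamma$. Then $r_0$ is an eigenvector of $\widehat S:r\mapsto\mathcal G_0(M_0r)$ with eigenvalue $z$.

Every $r\in Y$ equals $(z-\widehat S)(r/z)+\mathcal G_0(M_0r/z)$. So $\operatorname{ran}(z-\widehat S)+\mathcal G_0(C_c^\infty)$ is dense in $Y$. The first summand is closed and has finite codimension. Therefore finitely many functions $\mathcal G_0(M_jr_0)$, $j=1,\dots,m$, span a complement of it. Thus $z$ is a robust eigenvalue of the family
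$$
r\mapsto\mathcal G_0\bigl(M(\cdot,p)\,r\bigr),\qquad M(\cdot,p)=M_0+\sum_jp_jM_j .
$$

*Step 3: scalar weights.* Expand $M(x,p)=\sum_{l=1}^qc_l(x,p)X_l$ in a basis of $\mathcal A$. Choose $\Gamma>\sup|c_l|$ and a cutoff $\omega\in C_c^\infty(B_1\cup B_2;[0,1])$ equal to one on the supports of all $c_l$. Put $\omega_l^\pm=(\Gamma\omega\pm c_l)/(2q\Gamma)$. Then
$$
\omega_l^\pm\ge0,\qquad\sum_{l,\pm}\omega_l^\pm=\omega\le1,\qquad M=\sum_{l,\pm}\omega_l^\pm\,(\pm q\Gamma X_l).
$$
By Proposition 6, the matrices $\pm q\Gamma X_l$ are realizable. By Lemma 3, we can realize them on a common polyhedron $D_i\subset C_i$, with notches in $B_i$ and weights $\psi_{l,i}^\pm$.

Set $\theta_i=\sum_{l,\pm}\omega_l^\pm\psi_{l,i}^\pm$ on $B_i$ and $\theta=\theta_1+\theta_2$. Define $\mathcal G$ like $\mathcal G_0$, with $D_i$ in place of $C_i$. By (3) and interior estimates on the cubes $B_i^+$, the operators $r\mapsto\mathcal G(\theta r)$ can be made arbitrarily close in norm to those of Step 2, uniformly in $p$. By Lemma 7, they have the robust eigenvalue $z$.

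*Step 4: passage to $W$.* We have $S_p=\theta\mathcal G$. Let $\mathcal G(\theta r)=zr$ at the zero just found, and put $y=\theta r/z$. Then $\mathcal Gy=r$, so $y\neq0$ and $S_py=zy$.

Given $f\in W$, surjectivity in Step 3 provides $\dot r\in Y$ and a parameter variation $\dot\theta$ of $\theta$ such that $z\dot r-\mathcal G(\theta\dot r+\dot\theta r)=\mathcal Gf$. Put $\dot y=(f+\theta\dot r+\dot\theta r)/z$. Then $\mathcal G\dot y=\dot r$, and hence $(z-S_p)\dot y-\dot\theta\,\mathcal Gy=f$. So $z$ is robust for $(S_p)$. ∎

It remains to insert this model into the given problem.

*Proof of Theorem 2.* Shrink $\mathcal B$ so that, for each $j$, its closure is either contained in $\Omega_j$ or disjoint from it. Relabel so that $\overline{\mathcal B}\subset\Omega_3$. If there are fewer than three subdomains, the label $3$ just denotes one that contains $x_0$.

*Step 1: freezing the coefficients.* As $\eta\to0$, the coefficients $A^{\alpha\beta}(x_0+\eta\,\cdot)$ converge boundedly in measure, on bounded sets, to their values at $x_0$. Their coercivity constant does not change, so the limit system is strongly elliptic. Apply Lemma 8 to this system. Let $H_D^\eta$ and $S_p^\eta$ denote the operators formed with the rescaled coefficients.

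Let $\eta_n\to0$ and $f_n\rightharpoonup f$ in $W$, and let $D$ be $D_1$ or $D_2$. Then $u_n=H_D^{\eta_n}f_n$ converges weakly to $u=H_Df$. The difference $u_n-u$ solves the $n$th system in $D$ with a right-hand side that tends to zero in $H^{-1}(D)$. By (1) and Rellich's theorem, $\zeta u_n\to\zeta u$ in $H^1$ for every $\zeta\in C_c^\infty(D)$. Since $S_p$ is compact, it follows that $\sup_p\|S_p^\eta-S_p\|\to0$. By Lemma 7, $z$ is robust for $(S_p^\eta)$ when $\eta$ is small.

Fix such an $\eta$, and transport the model by $x\mapsto x_0+\eta x$, keeping the notation $D_i,B_i,\theta_i,W,S_p$. We take $\eta$ so small that there are open cubes $\mathcal B',\mathcal B''$ with $D_1\cup D_2\Subset\mathcal B'\Subset\mathcal B''\Subset\mathcal B$.

*Step 2: proof of (a).* Choose $\omega\in C_c^\infty(\mathcal B;[0,1])$ equal to one on $\mathcal B''$. Put $\tilde\chi_3=\omega+(1-\omega)\chi_3$, and $\tilde\chi_j=(1-\omega)\chi_j$ for $j\neq3$. Add the subdomain $D_1$ with weight $\theta_2$ and the subdomain $D_2$ with weight $\theta_1$. Give $\Omega_3$ the weight $\tilde\chi_3-\theta_1-\theta_2$, and every other $\Omega_j$ the weight $\tilde\chi_j$. This is a decomposition.

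For $f\in W$, the original subdomains contribute nothing to $Tf$. Indeed, either $f\in H_0^1(\Omega_j)$ and $H_{\Omega_j}f=0$, or $H_{\Omega_j}f=f$ and the weight of $\Omega_j$ vanishes on $\mathcal B$. Hence $T|_W=S_p$, which has the eigenvalue $z$ for a suitable $p$.

*Step 3: proof of (b).* Let $T_{\rm out}$ be the iteration operator with the weights $\tilde\chi_j$ and with $\Omega_i$ replaced by the connected set $\Omega_i\setminus\overline{\mathcal B'}$ for $i=1,2$. If $z$ is an eigenvalue of $T_{\rm out}$, we are done. Suppose that it is not.

Use the sets $\Omega_i^0=(\Omega_i\setminus\overline{\mathcal B'})\cup D_i$ for $i=1,2$. Give $\Omega_1^0$, $\Omega_2^0$ and $\Omega_3$ the weights $\tilde\chi_1+\theta_2$, $\tilde\chi_2+\theta_1$ and $\tilde\chi_3-\theta_1-\theta_2$. The iteration operator becomes
$$
T_p^0=T_{\rm out}+\theta_2(H_{D_1}-H_{\Omega_3})+\theta_1(H_{D_2}-H_{\Omega_3}).
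$$
As in Step 2, $T_p^0|_W=S_p$. The operator $T_p^0-T_{\rm out}$ maps into $W$, and $z-T_{\rm out}$ is invertible. Therefore $\operatorname{ran}(z-T_p^0)+W=H^1_0(\Omega)$, and $z$ is a robust eigenvalue of $(T_p^0)$.

The sets $\Omega_i^0$ are not yet connected. Choose a segment in $\mathcal B''$ from $D_i$ to $\mathcal B''\setminus\overline{\mathcal B'}$. Let $\Omega_i^\tau$ be the union of $\Omega^0_i$ with the $\tau$-neighbourhood of this segment in the maximum norm. For small $\tau$, this set is connected and is obtained from $\Omega_i$ by removing a compact subset of $\mathcal B$.

By (F2) and Lemma 2, $\|H_{\Omega_i^\tau}-H_{\Omega_i^0}\|_{H^1\to L^2}\to0$ as $\tau\to0$. The range of this difference consists of solutions in $\Omega_i^0$. So (1) shows that the corresponding iteration operators converge to $T_p^0$ in norm, uniformly in $p$. Lemma 7 completes the proof of (b).

*Step 4: non-triangular symbols.* In this case, Lemma 1 provides an irreducible diagonal block of size at least two for the symbol at $x_0$. Apply Lemma 8 to this block, and fix a value of $p$ for which $z$ is an eigenvalue. The operator $S_p$ of the full frozen system is block triangular, so it also has the eigenvalue $z$. The perturbations in Steps 1 and 3 are arbitrarily small in norm. They therefore leave an eigenvalue arbitrarily close to $z$. ∎

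## 5 Proof of Theorem 1 (b) and (c)

*Proof of Theorem 1 (b).* By Lemma 1, there is an irreducible diagonal block of size at least two. Boundaries of open sets are nowhere dense, so some point $x_0\in\mathcal B$ lies on no $\partial\Omega_j$. Apply Theorem 2 (b) to this block, in a small ball around $x_0$. By Lemma 1, $z$ is then an eigenvalue for the full system. Every domain has a decomposition with a triple overlap, so the last assertion of Theorem 1 follows from (a) and (b). ∎

*Proof of Theorem 1 (c).* By Lemma 1, a symmetric symbol is triangular exactly when the system decouples. In that case, the scalar maximum principle for each new unknown gives the stated inequality.

Otherwise, the system has an irreducible direct summand of size at least two, and it suffices to treat this summand. By Step 1 of the proof of Lemma 8, there is $\gamma\in C_c^\infty(B_1)$ with $\|H_{C_1}\gamma\|_{L^2(B_2)}=1$. By Proposition 6, $sI$ is realizable for every $s>0$. Use (3), and then (F1), to obtain a smooth domain $D$ with $B_2\subset D\subset C_1$ and a smooth function $0\le\psi\le1$ such that
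$$
u=H_D(\psi\gamma)\quad\text{satisfies}\quad\|u\|_{L^2(B_2)}\ge s-1 .
$$
The solution $u$ is smooth on $\overline D$, and $|u|\le\max|\gamma|$ on $\partial D$. Since $s$ is arbitrary, no constant $C$ exists. ∎

Our constructions preserve polyhedral decompositions. The following corollary therefore transfers their divergence to the discrete method.

**Corollary 9.** *Let $\Omega$ and all $\Omega_j$ be polyhedral. Discretise with piecewise linear elements on shape-regular meshes that resolve these sets. Let $T_h$ be the RAS iteration matrix whose weights are the nodal values of the $\chi_j$. Then every nonzero eigenvalue of $T$ is a limit of eigenvalues of $T_h$ as the mesh size $h$ tends to zero.*

*Proof.* We have $T_hu=\sum_jI_h(\chi_jH_{j,h}u)$, where $I_h$ is nodal interpolation and $H_{j,h}$ is the discrete counterpart of $H_{\Omega_j}$. For smooth $\zeta$ and finite element functions $v_h$, we use the standard estimate $\|\zeta v_h-I_h(\zeta v_h)\|_{H^1}\le Ch\|v_h\|_{H^1}$.

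Let $u_h\rightharpoonup u$ be finite element functions. Then $v_h=H_{j,h}u_h\rightharpoonup v=H_{\Omega_j}u$. Since $a(v_h,I_h(\chi_j^2v_h))=0$, we have $a(v_h,\chi_j^2v_h)=O(h)$. Moreover, $a(v,\chi_j^2(v_h-v))=0$ and $a(v_h,\chi_j^2v)\to a(v,\chi_j^2v)=0$. By (1), $\chi_jv_h\to\chi_jv$ in $H^1$, and so $T_hu_h\to Tu$.

Let $\Pi_h$ be the orthogonal projection onto the finite element space. Since $T$ is compact, it follows that $\|T_h\Pi_h-T\|\to0$. This implies the claim. ∎

## 6 Proof of Theorem 3

Let $\kappa=(\lambda+\mu)/(\lambda+3\mu)\in[5/7,1)$, and let $\mathbb S$ be the unit circle. We write $\langle\cdot\rangle$ for the mean over $\mathbb S$, and $\mathcal Pf$ for the solution in the unit disc with boundary values $f$. We use the classical mean value formula of elasticity [7],
$$
(\mathcal Pf)(0)=\bigl\langle\bigl(I+2\kappa(2yy^\top-I)\bigr)f(y)\bigr\rangle. \tag{9}
$$
Such formulas also underlie the Monte Carlo methods on overlapping discs studied in [18].

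To check (9), note that invariance under $O(2)$ and reproduction of constants determine the kernel up to the coefficient of $2yy^\top-I$. In complex notation, with $\zeta=x_1+ix_2$, the system reads $u_{\zeta\bar\zeta}+\kappa\bar u_{\bar\zeta\bar\zeta}=0$. Its solution $\zeta^2-2\kappa|\zeta|^2$ shows that this coefficient is $2\kappa$.

For $f(y)=e^{i\theta\cdot y}v$, formula (9) gives $\sigma(\theta)v$, where $\sigma(\theta)$ is a real symmetric matrix with eigenvalues
$$
\sigma_\pm(\theta)=J_0(|\theta|)\pm2\kappa J_2(|\theta|).
$$
Here $J_0$ and $J_2$ are Bessel functions. Since $J_0(3.5)<-0.380$ and $J_2(3.5)>0.458$, we have
$$
\sigma_-(\theta)<-1.034\qquad\text{for }|\theta|=3.5. \tag{10}
$$

We first transfer this instability to the infinite lattice of discs. Define operators on $L^2(\mathbb S;\mathbb C^2)$ by
$$
(t_mf)(y)=\chi_m(y)(\mathcal Pf)(y-hm),\qquad t(\theta)=\sum_me^{ih\theta\cdot m}t_m,\qquad\theta\in\Theta=[-\pi/h,\pi/h]^2 .
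$$
For small $h$, the $t_m$ have smooth kernels, and only finitely many of them are nonzero.

**Lemma 10.** *Let $h$ be small enough. Then all eigenvalues of $t(\theta)$ of modulus at least $1.02$ are real. For $\theta$ in a subset of $\Theta$ of positive measure, $t(\theta)$ has an eigenvalue less than $-1.03$.*

*Proof.* For $|x|\le\frac12$ we have $|\mathcal Pf(x)-\mathcal Pf(0)|\le C|x|\|f\|_{L^2}$. Hence, uniformly in $\theta$, $t(\theta)=\Phi F+O(h)$, where
$$
Ff=(\mathcal Pf)(0),\qquad\Phi v=g_\theta v,\qquad g_\theta=\sum_me^{ih\theta\cdot m}\chi_m,\qquad|g_\theta|\le1 .
$$
Poisson summation gives
$$
F\Phi=\sum_{l\in\mathbb Z^2}\hat\chi(h\theta+2\pi l)\,\sigma(\theta+2\pi l/h).
$$
The function $\hat\chi$ is smooth and decays rapidly, $\hat\chi(0)=1$, and $\sigma$ vanishes at infinity. Therefore $F\Phi-\sigma(\theta)\to0$ uniformly on $\Theta$ as $h\to0$.

Now use the identity $(z-\Phi F)^{-1}=z^{-1}\bigl(I+\Phi(z-F\Phi)^{-1}F\bigr)$. For small $h$, it gives a uniform resolvent bound at all $z$ with $|z|\ge1$ and $|z-\sigma_\pm(\theta)|\ge0.002$. The bound persists along the segment from $\Phi F$ to $t(\theta)$. So each eigenvalue of $t(\theta)$ of modulus at least one lies within $0.002$ of $\sigma_+$ or $\sigma_-$.

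The mean of $\sigma_+$ and $\sigma_-$ lies in $[-1,1]$. If one of them has modulus at least $1.01$, it is therefore at distance at least $0.02$ from the other. By continuity of the Riesz projection, the disc of radius $0.002$ around it contains exactly one eigenvalue of $t(\theta)$, counted with multiplicity. This eigenvalue is real, because $t(\theta)$ commutes with the antilinear map $f(y)\mapsto\overline{f(-y)}$. Together with (10), this proves both claims. ∎

The operator $T$ is not normal, so the instability of the infinite lattice does not immediately give an eigenvalue on a finite square. We bridge this gap by comparing traces.

*Proof of Theorem 3.* Fix $h$ as in Lemma 10, so small that $\operatorname{supp}\chi_m\subset\{|x-hm|<\frac12\}$. Write $T=\sum_mT_m$ with $T_m=\chi_mH_{\Omega_m}$, and equip $H^1_0(\Omega)$ with the full $H^1$ norm. The number of subdomains is $N=n^2+O(n)$. Constants below may depend on $h$, but not on $n$.

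Take four nested discs centred at $hm$, with radii between $\frac12$ and $1$. On each of them, consider the $L^2$-closure of the restrictions of the functions $H_{\Omega_m}u$, extended by zero outside $\Omega$. By (1), restriction from one of these spaces to the next smaller one factors through $H^1$ of the smaller disc. Its $j$th singular value is therefore $O(j^{-1/2})$. Again by (1), multiplication by $\chi_m$ maps the last space boundedly into $H^1_0(\Omega)$.

Thus $T_m$ factors through three such restrictions, and its trace norm is bounded uniformly in $m$ and $n$. By Weyl's inequality and Lidskii's theorem [19],
$$
|\operatorname{tr}T^q|\le CN\rho(T)^{q-1}\qquad(q\ge2), \tag{11}
$$
with $C$ independent of $q$.

Expand $\operatorname{tr}T^q=\sum\operatorname{tr}(T_{m_1}\cdots T_{m_q})$. A term vanishes unless cyclically consecutive centres $hm_i$ are at distance at most two. For fixed $q$, all but $O(n)$ choices of $m_1$ therefore involve only discs contained in $\Omega$. For such discs, $T_m$ factors through the boundary values on the circle. By cyclicity of the trace, the term then equals $\operatorname{tr}(t_{m_2-m_1}\cdots t_{m_1-m_q})$. Each remaining choice of $m_1$ contributes $O(1)$. Hence
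$$
\lim_{n\to\infty}\frac{\operatorname{tr}T^q}{N}=\sum_{m_1+\dots+m_q=0}\operatorname{tr}(t_{m_1}\cdots t_{m_q})=\frac1{|\Theta|}\int_\Theta\operatorname{tr}t(\theta)^q\,d\theta. \tag{12}
$$

Let $q$ be even. By Lemma 10, the eigenvalues of $t(\theta)$ of modulus at least $1.02$ contribute positively to the integrand. The others contribute at most $C(1.02)^q$ in absolute value, because the trace norm of $t(\theta)$ is bounded. So the right-hand side of (12) is at least $c(1.03)^q-C(1.02)^q$, with $c>0$. Combining this with (11) gives
$$
C\,\Bigl(\liminf_{n\to\infty}\rho(T)\Bigr)^{q-1}\ge c(1.03)^q-C(1.02)^q .
$$
Letting $q\to\infty$ through even integers completes the proof. ∎
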